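# What taming buys in deep networks: exact tail exponents for TUSLA

Claude

*Autonomous unpublished manuscript*

## Abstract

The tamed unadjusted stochastic Langevin algorithm (TUSLA) has a parameter $r$ which sets the order of both its regularization and its taming. The existing theory for neural networks requires $r$ to grow linearly with the depth, whereas the original experiments favour $r=1/2$. We determine what is lost when $r$ is small. For bounded activations, bounded data and the square loss, TUSLA is stable and approximates its Gibbs measure for every $r\ge0$, at every depth. What $r$ controls is the tail of the invariant law. If the activation changes sign and the layers are not too narrow, the $k$-th layer from the output exceeds norm $t$ with stationary probability $\exp(-\Theta(t^{2/a_k}))$, where $a_k$ is given by an explicit finite recursion in $k$ and $r$ alone. Ordinary weight decay ($r=0$) gives $a_k=2^{k-1}$, and $r=1/2$ gives the Fibonacci numbers. The invariant law is sub-Gaussian exactly when $2r$ is at least the number of hidden layers. The heavy tails come from the discretization: they persist with exact gradients, and the Gibbs measure is always sub-Gaussian.

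## 1 Introduction

Langevin algorithms minimize an objective $u$ by sampling approximately from $\pi_\beta(\mathrm d\theta)\propto e^{-\beta u(\theta)}\mathrm d\theta$, the invariant law of

$$\mathrm dZ_t=-\nabla u(Z_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t. \tag{1}$$

Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) is the Euler scheme for (1) with an estimated gradient. For a neural network this gradient grows superlinearly, and Euler schemes with such coefficients can diverge (Hutzenthaler et al., 2011). Lovas, Lytras, Rásonyi and Sabanis (2020) also showed that a quadratic penalty need not make the gradient dissipative. They therefore proposed TUSLA,

$$\theta_{n+1}=\theta_n-\lambda\,\frac{G(\theta_n,X_{n+1})+\eta\,\theta_n|\theta_n|^{2r}}{1+\sqrt\lambda\,|\theta_n|^{2r}}+\sqrt{2\lambda/\beta}\;\xi_{n+1}. \tag{2}$$

Here $G$ is the stochastic gradient of the loss, $(X_n)$ is the data stream and $(\xi_n)$ are independent standard Gaussian vectors.

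For a network with $N$ weight layers, their guarantees require $r\ge N+1$. In their image classification experiment, however, the best value tried is $r=1/2$, and accuracy drops as $r$ increases. This suggests a question: *which property of the algorithm actually depends on $r$, and how?*

We show that stability does not depend on $r$, that the tail of every layer does, and we compute the tail exponents for all $r\ge0$.

The following heuristic explains the answer. Gaussian noise moves a parameter by $R$ with probability about $e^{-R^2}$. The gradient in the $k$-th layer from the output is a product of $k$ factors, namely the residual and the $k-1$ layers above it. Large upper layers can thus throw the next layer much further than $R$, and that layer then becomes a factor itself. The denominator in (2) cancels the $2r$ largest factors. If layer $k$ can reach size $R^{a_k}$, then at $r=1/2$ one expects
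$$a_k=1+a_1+\dots+a_{k-2},$$
which is the Fibonacci recursion.

A proof has to deal with two difficulties. First, a large update saturates the neurons that receive it, which threatens to stop the cascade. Second, for $r>1/2$ the layers need not be able to reach their largest sizes at the same time, and then the heuristic gives the wrong exponent.

**Notation.** The Euclidean (Frobenius) norm is $|\cdot|$, and $\hat z=(z,1)$ is the vector $z$ with a coordinate $1$ appended. We write $A\asymp B$ if $cB\le A\le CB$. The positive constants $c,C$ may change from line to line. For a signed measure $\mu$, we set $\|\mu\|_V=\int V\,\mathrm d|\mu|$. Throughout, $s:=2r$ and $|\theta|^0:=1$.

## 2 Main results and assumptions

### 2.1 Assumptions and key observations

The network has $N\ge2$ weight layers, **numbered from the output**. The output dimension is $d_1=1$, the hidden widths are $d_2,\dots,d_N$, and the input dimension is $d_{N+1}$. The parameter is $\theta=(\theta^{(1)},\dots,\theta^{(N)})\in\mathbb R^d$, where $\theta^{(k)}=(W_k\ \ b_k)\in\mathbb R^{d_k\times(d_{k+1}+1)}$ collects weights and biases. For an input $z_{N+1}=z$, put

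$$v_k=\theta^{(k)}\hat z_{k+1}\quad(1\le k\le N),\qquad z_k=\sigma(v_k)\quad(2\le k\le N),\qquad f(\theta,z)=v_1 .$$

A data point $x$ is a batch of a fixed number of pairs $(z,y)$, and an overline denotes the average over the batch. For $\eta,\beta>0$ and $r\ge0$, set

$$\ell(\theta,x)=\overline{(y-f(\theta,z))^2},\qquad G=\nabla_\theta\ell,\qquad u(\theta)=\mathbb E\,\ell(\theta,X_0)+\frac{\eta}{2r+2}|\theta|^{2r+2},\qquad h=\nabla u .$$

**Assumption 1.** The activation $\sigma$ is bounded, and $\sigma'$ is bounded and Lipschitz. The batches $(X_n)$ are i.i.d., bounded and independent of $(\xi_n)$. The step size satisfies

$$0<\lambda\le\lambda_{\max}:=\min\Big\{1,\ \frac1{4\eta^2},\ \frac1{4(1+d_2\|\sigma\|_\infty^2)}\Big\}.$$

This covers single samples, minibatches and exact gradients, the last by taking $X_0$ deterministic. Below, $x$ always lies in the support of $X_0$. The next assumption is used only for lower bounds.

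**Assumption 2.** The activation takes both positive and negative values, and every hidden width is at least the number $D_0(\sigma,N)$ of Lemma 5. For $\sigma=\tanh$, width $4(N-1)$ suffices.

We write (2) as $\theta_{n+1}=F(\theta_n,X_{n+1})+\sqrt{2\lambda/\beta}\,\xi_{n+1}$, where

$$F(\theta,x)=(1-\kappa)\theta-\gamma\,G(\theta,x),\qquad \gamma=\frac{\lambda}{1+\sqrt\lambda|\theta|^{s}},\qquad \kappa=\eta\gamma|\theta|^{s}.$$

Then $\kappa\le1/2$ everywhere, and $\kappa\ge\eta\lambda/2$ when $|\theta|\ge1$. In place of dissipativity we use a triangular structure: the outward force on a layer is bounded in terms of the layers above it.

**Proposition 1.** *Let Assumption 1 hold. Put $\Pi_1=1$ and $\Pi_k=(1+|\theta^{(1)}|)\prod_{j=1}^{k-1}|\theta^{(j)}|$ for $k\ge2$. There is $C_0$, independent of $\lambda$ and $x$, such that*

$$|F^{(k)}(\theta,x)|\le(1-\kappa)|\theta^{(k)}|+C_0\gamma\Pi_k,\qquad -\langle\theta^{(k)},G^{(k)}(\theta,x)\rangle\le C_0|\theta^{(k)}|\Pi_k. \tag{3}$$

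*Moreover, $G(\cdot,x)$ and its local Lipschitz constant grow at most polynomially, uniformly in $x$.*

### 2.2 The exponents and main results

For a real $P>2$ and an integer $2\le l<P$, let

$$q(P,l)=1+P-l,\qquad Q(P,l)=\frac1{q(P,l)}\Big(l+\int_l^P(\lfloor w\rfloor-s)\,\mathrm dw\Big).$$

**Definition 1.** Set $\Phi(P)=P$ for $P\le2$, and

$$\Phi(P)=\max\Big\{P,\ \max_{l\in\mathbb N,\ 2\le l<P}q(P,l)\,\Phi\big(Q(P,l)\big)\Big\}\quad\text{for }P>2. \tag{4}$$

The *exponent of layer $k$* is $a_k=\max\{1,\Phi(k-2r)\}$.

The number $Q(P,l)$ is an average of numbers not exceeding $\lceil P\rceil-1$, so the recursion terminates.

**Proposition 2.**

*(i) The function $\Phi$ is increasing, and*
$$\Phi(L+\varepsilon)\ge\Big(1+\frac{\varepsilon}{s+1}\Big)\Phi(L)\quad\text{for integers }L\ge0\text{ and }0\le\varepsilon\le1. \tag{5}$$
*In particular, $a_k$ grows at least exponentially in $k$ for every fixed $r$.*

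*(ii) If $0\le r\le1/2$, then $a_1=1$, $a_2=2-2r$, and*
$$a_{k+1}=(2-2r)\,a_k+2r\,a_{k-1}\qquad(k\ge2).$$

Our first theorem shows that convergence needs no lower bound on $r$.

**Theorem 1.** *Let Assumption 1 hold and let $r\ge0$. The chain (2) is positive Harris recurrent, with a unique invariant law $\pi_{\beta,\lambda}$. For every $p\ge1$ there are $c,C,p'>0$, independent of $\lambda$, $n$ and $\theta_0\in\mathbb R^d$, such that*

$$|\mathbb E\varphi(\theta_n)-\pi_\beta(\varphi)|\le C(1+|\theta_0|^{p'})\big(\sqrt\lambda+e^{-c\lambda n}\big)$$

*for all measurable $\varphi$ with $|\varphi(\theta)|\le1+|\theta|^p$.*

In particular, a bound of this form holds for the Wasserstein-1 distance to $\pi_\beta$ and for $|\mathbb Eu(\theta_n)-\pi_\beta(u)|$. The second theorem is the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $r\ge0$ and $1\le k\le N$. There are $c,C,t_0>0$ such that*

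$$\exp\big(-C\,t^{2/a_k}\big)\ \le\ \pi_{\beta,\lambda}\big(|\theta^{(k)}|>t\big)\ \le\ \exp\big(-c\,t^{2/a_k}\big)\qquad\text{for all }t\ge t_0 .$$

*The upper bound requires only Assumption 1.*

The constants depend on the model and on $\lambda$. The exponent does not depend on the data, the batch size, the activation, $\eta$, $\beta$ or $\lambda$.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) One has $\int e^{\varepsilon|\theta|^2}\mathrm d\pi_{\beta,\lambda}<\infty$ for some $\varepsilon>0$ if and only if $r\ge(N-1)/2$. For smaller $r$, the law $\pi_{\beta,\lambda}$ satisfies no logarithmic Sobolev inequality.*

*(ii) One has $\int e^{\varepsilon|\theta|}\mathrm d\pi_{\beta,\lambda}<\infty$ for some $\varepsilon>0$ if and only if $r\ge(N-2)/2$. For smaller $r$, the law $\pi_{\beta,\lambda}$ satisfies no Poincaré inequality.*

The exponents also give the size of the largest spike in a single run.

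**Corollary 2.** *Let Assumptions 1 and 2 hold. For every $\theta_0$ and $k$, almost surely,*

$$0<\liminf_{n\to\infty}\frac{\max_{i\le n}|\theta_i^{(k)}|}{(\log n)^{a_k/2}}\le\limsup_{n\to\infty}\frac{\max_{i\le n}|\theta_i^{(k)}|}{(\log n)^{a_k/2}}<\infty .$$

**Remark 1.** For $r=0$, the recursion (2) is plain SGLD with weight decay, with step size $\lambda/(1+\sqrt\lambda)$ and inverse temperature $\beta/(1+\sqrt\lambda)$. Since $\lambda_{\max}$ does not involve $\beta$, the stability and tail results apply to untamed SGLD at every temperature.

**Remark 2.** Proposition 1 holds, with the same proof, if the biases are absent or frozen. Hence so do Theorem 1 and all the upper bounds. Our lower bounds use trainable biases.

## 3 Comparison with related work and our contributions

**Tamed algorithms.** The previous analyses known to us let the regularization dominate the whole gradient. Lovas et al. (2020) require $r\ge N+1$. Rásonyi and Tikosi (2021) prove convergence in law of the same scheme for networks with a bounded output activation when $r\ge(N+2)/2$, and they note that $(N+1)/2$ suffices. Zhou and Chen (2026) change the denominator and obtain first-order accuracy. Their growth condition amounts here to $r>(N-1)/2$. All these ranges lie within the sub-Gaussian regime of Corollary 1, whereas Theorems 1 and 2 cover every $r\ge0$. Those works allow unbounded data, and we do not claim a better order in $\lambda$.

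**Tails of discretized Langevin dynamics.** Altschuler and Talwar (2022) show that the invariant law of the unadjusted Langevin algorithm is sub-exponential for convex potentials and sub-Gaussian for strongly convex ones. Brešar et al. (2025) show that this algorithm preserves the tail index of polynomial-tailed targets. In the opposite direction, Hutzenthaler et al. (2018) show that Euler and some tamed schemes can lose the exponential integrability of an SDE on a finite horizon. Theorem 2 measures such a loss exactly, at stationarity and for each layer.

**Heavy tails in deep learning.** Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) derive power laws from multiplicative minibatch noise. Ziyin et al. (2023) find depth-dependent power laws in a diffusion model of SGD for linear networks. Our mechanism needs no minibatch noise. Vladimirova et al. (2019) obtain Weibull-type tails for hidden units under Gaussian priors, with a parameter that is linear in the depth. Our exponents concern trained weights and grow exponentially with the depth. We know of no earlier determination of the stationary tail exponents of a Langevin algorithm on a deep nonlinear network.

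**Methods.** The proof of Theorem 1 combines known tools.

- Weighted sums of powers are standard Lyapunov functions for cascade systems. Tiwary et al. (2026) use a layer-by-layer drift argument to prove a Poincaré inequality for wide network posteriors.
- The Girsanov comparison and its use over blocks of time follow Dalalyan (2017) and Brosse et al. (2019).
- The idea that the Gaussian noise hides centred gradient noise in relative entropy appears in Das et al. (2023).

The new ingredients are the recursion (4), the proof that it solves the underlying max-plus control problem, and the construction of network trajectories that attain it.

## 4 Preliminary estimates

Assumption 1 is in force from now on. The auxiliary statements are proved in the Appendix. Let $\mathsf P$ be the transition kernel of (2), let $\bar{\mathsf P}$ be the kernel obtained by replacing $G$ with its mean, and let $\mathsf Q_t$ be the semigroup of (1).

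**Lemma 1.** *Fix an integer $p\ge1$ and put $p_k=2^{N-k+1}p$. There are $\epsilon,c,C>0$, independent of $\lambda$, such that $V(\theta)=1+\sum_{k=1}^N\epsilon^k|\theta^{(k)}|^{p_k}$ satisfies*

$$\max\{\mathsf PV,\bar{\mathsf P}V\}\le(1-c\lambda)V+C\lambda,\qquad \beta^{-1}\Delta V-\langle h,\nabla V\rangle\le-cV+C .$$

Thus (1) does not explode. Moreover, every moment of each of the three processes is bounded by a polynomial in the norm of the starting point, uniformly in time and in $\lambda$.

**Lemma 2.** *With $V$ as in Lemma 1, there are $C,p'$, independent of $\lambda$, such that*
$$\|\mathsf P^j(\theta,\cdot)-\mathsf Q_{j\lambda}(\theta,\cdot)\|_V\le C\sqrt\lambda\,(1+|\theta|^{p'})\qquad\text{for }0\le j\le\lceil1/\lambda\rceil .$$

To study tails we pass to a logarithmic scale. In the next definition, $\alpha_j$ stands for a layer of size $R^{\alpha_j}$, and the index $0$ stands for the residual.

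**Definition 2.** A *profile* is a bounded nondecreasing sequence $\alpha=(\alpha_j)_{j\in\mathbb Z}$ with $\alpha_j=1$ for $j\le1$. Put

$$M(\alpha)=\sup_j\alpha_j,\qquad S_\alpha(P)=\int_0^P\alpha_{\lfloor w\rfloor}\,\mathrm dw,$$
$$K_j(\alpha)=S_\alpha(j)-sM(\alpha),\qquad \alpha_j^+=\max\{\alpha_j,K_j(\alpha)\}.$$

A profile $\alpha'\le\alpha^+$ is a *successor* of $\alpha$. A profile is *reachable* if it is obtained from $\alpha\equiv1$ by taking finitely many successors.

Thus $K_j$ is the exponent of the tamed gradient in layer $j$. We single out the following ways of reaching a profile.

**Definition 3.** A *schedule* is a sequence of integers $1=L_1<\dots<L_m$ together with profiles $\alpha^1\equiv1,\alpha^2,\dots,\alpha^m$ such that, with $M_1=1$,

$$M_{t+1}:=K_{L_{t+1}}(\alpha^t)>M_t,\qquad \alpha^{t+1}=\min\{(\alpha^t)^+,M_{t+1}\}\qquad(1\le t<m).$$

In a schedule, $\alpha_j^t=M_t=M(\alpha^t)$ for $j\ge L_t$, and $\alpha_j^{t+1}=(\alpha^t)_j^+$ for $j\le L_{t+1}$. The next two lemmas show that $\Phi(P)$ is the maximum of $S_\alpha(P)$ over reachable profiles.

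**Lemma 3.** *For every $P>1$ there is a schedule with $L_m<P$ and $S_{\alpha^m}(P)\ge\Phi(P)$.*

**Lemma 4.** *Every reachable profile satisfies $S_\alpha\le\Phi$ and $\alpha_k\le a_k$ for all $k\ge1$.*

Lemma 4 leads to a pathwise bound with no dependence on the time horizon.

**Proposition 3.** *There is $A$ with the following property. If $R\ge1$, $|\theta_0|\le R$ and $\sqrt{2\lambda/\beta}\,|\xi_i|\le R$ for $1\le i\le n$, then $|\theta_i^{(k)}|\le(AR)^{a_k}$ for all $i\le n$ and all $k$.*

For the converse we need activation patterns on which earlier updates have no effect in the forward pass, but add up without cancellation in the backward pass.

**Lemma 5.** *Suppose that $\sigma$ takes both signs. There is $D_0=D_0(\sigma,N)$, and there are $v^1,\dots,v^{N-1}\in\mathbb R^{D_0}$ with a common first coordinate $v_*$, such that the following holds. With $z^t=\sigma(v^t)$, $J^t=\operatorname{diag}\sigma'(v^t)$ and $z^0=(\sigma(v_*),0,\dots,0)$:*

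*(a) $\langle z^t,z^\tau\rangle=-1$ whenever $1\le\tau<t$;*

*(b) any two of the vectors $J^tz^\tau$ ($t\ge1$, $\tau\ge0$), equal or not, have a positive inner product.*

*For $\sigma=\tanh$ one can take $D_0\le4(N-1)$.*

**Proposition 4.** *Let Assumption 2 hold and fix $k$. There are an integer $1\le n_k\le N$ and $c,C>0$ such that, for all large $R$ and all $|\theta_0|\le1$,*
$$\mathbb P\big(|\theta^{(k)}_{n_k}|>cR^{a_k}\big)\ge e^{-CR^2}.$$

### 4.1 Proofs of main results

**Proof of Theorem 1.** The density of $\mathsf P$ is bounded below by a positive constant on each compact subset of $\mathbb R^d\times\mathbb R^d$. The chain is therefore irreducible and aperiodic, and compact sets are small. With Lemma 1, this gives positive Harris recurrence and $\pi_{\beta,\lambda}(V)<\infty$ (Meyn and Tweedie, 2009, Chapters 11 and 15).

The diffusion (1) is nonexplosive, with nondegenerate additive noise and locally Lipschitz drift, so compact sets are small for its skeletons. For such a process, the drift inequality of Lemma 1 implies
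$$\|\mathsf Q_t(\theta,\cdot)-\pi_\beta\|_V\le Ce^{-ct}V(\theta) \tag{6}$$
by Meyn and Tweedie (1993, Theorem 6.1). Hence $\|\mu\mathsf Q_t\|_V\le Ce^{-ct}\|\mu\|_V$ for signed measures $\mu$ of total mass zero.

Let $n_0=\lceil1/\lambda\rceil$ and write $n=j+mn_0$ with $0\le j<n_0$. Then

$$\mathsf P^n-\mathsf Q_{n\lambda}=(\mathsf P^j-\mathsf Q_{j\lambda})\mathsf Q_{mn_0\lambda}+\sum_{i=0}^{m-1}\mathsf P^{j+in_0}(\mathsf P^{n_0}-\mathsf Q_{n_0\lambda})\mathsf Q_{(m-1-i)n_0\lambda}.$$

Evaluate this at $\theta_0$. By Lemma 2 and the uniform moment bounds, the $V$-norm is at most $C\sqrt\lambda(1+|\theta_0|^{p'})\sum_{i\ge0}e^{-ci}$, after increasing $p'$. Adding (6) completes the proof. ∎

**Proof of Theorem 2.** By Lemma 1, $\mathsf PV\le(1-c\lambda/2)V$ outside a ball of some radius $\rho\ge1$. Run the stationary chain for $n=\lceil R^2\rceil$ steps, where $R\ge\rho$.

The chain avoids this ball at all times $0,\dots,n$ with probability at most $(1-c\lambda/2)^n\pi_{\beta,\lambda}(V)$. Some noise increment exceeds $R$ with probability at most $Cne^{-cR^2}$. Outside these two events, Proposition 3 applies from the first visit to the ball. Therefore
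$$\pi_{\beta,\lambda}\big(|\theta^{(k)}|>(AR)^{a_k}\big)\le e^{-cR^2}$$
for large $R$, which is the upper bound.

The law $\pi_{\beta,\lambda}$ has a positive density. By invariance and Proposition 4,
$$\pi_{\beta,\lambda}\big(|\theta^{(k)}|>cR^{a_k}\big)\ge\pi_{\beta,\lambda}(|\theta|\le1)\,e^{-CR^2},$$
which is the lower bound. ∎

**Proof of Corollary 1.** The exponents are nondecreasing in $k$. By Theorem 2, the two integrability properties are thus equivalent to $a_N=1$ and to $a_N\le2$, respectively. Since $\Phi(P)\ge P$, with equality for $P\le2$, these conditions read $N-2r\le1$ and $N-2r\le2$. A logarithmic Sobolev inequality implies the first property, and a Poincaré inequality implies the second (Bakry et al., 2014, Sections 5.4 and 4.4). ∎

**Proof of Corollary 2.** Almost surely $\max_{i\le n}|\xi_i|=O(\sqrt{\log n})$, so Proposition 3 gives the upper bound.

Let $\tau_1$ be the first visit to the unit ball, and let $\tau_{i+1}$ be the first visit after time $\tau_i+N$. The ergodic theorem gives $\tau_i=O(i)$ almost surely. Put $R_i^2=(\log i)/(2C)$, with $C$ from Proposition 4. By the strong Markov property,
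$$\mathbb P\big(|\theta^{(k)}_{\tau_j+n_k}|\le cR_i^{a_k}\text{ for all }j\le i\big)\le(1-i^{-1/2})^i$$
for large $i$. The right side is summable, and the Borel–Cantelli lemma gives the lower bound. ∎

## 5 Examples

### 5.1 The exponents for three values of $r$

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $r=0$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 |
| $r=1/2$ | 1 | 1 | 2 | 3 | 5 | 8 | 13 | 21 | 34 | 55 |
| $r=1$ | 1 | 1 | 1 | 2 | 3 | 4 | 6 | 9 | 13 | 18 |

Consider a tanh network with two hidden layers of width at least $8$. Its input layer has tail $e^{-\Theta(\sqrt t)}$ for $r=0$, tail $e^{-\Theta(t)}$ for $r=1/2$, and tail $e^{-\Theta(t^2)}$ for $r=1$. In all three cases the density of $\pi_\beta$ is at most $Ce^{-c|\theta|^2}$.

For $r\le1/2$, the exponents grow like $(1-r+\sqrt{1+r^2})^k$. For $r=1$, the heuristic of the Introduction predicts $a_{10}=1+a_1+\dots+a_7=19$. The true value is $18$, because the first seven layers cannot all have their largest sizes at once.

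### 5.2 A network without dissipativity

Lovas et al. (2020, Section 6.2) show that the gradient of
$$(y-w_2\arctan(w_1x+S))^2+\eta(w_1^2+w_2^2)$$
need not be dissipative, and they expect SGLD to diverge on this problem. In our notation it has $N=2$, $r=0$ and frozen biases. By Remarks 1 and 2, SGLD with bounded data and a small enough step size is positive Harris recurrent here, and all its moments are bounded in time. The failure of dissipativity does not by itself cause divergence.

## 6 Conclusions

For networks with bounded activations, TUSLA is stable whatever the order $r$. That order determines the tail of each layer through the recursion (4), and half the number of hidden layers is exactly the order needed for Gaussian tails.

We have not determined how the constants in Theorem 2 depend on $\lambda$. We also do not know whether its upper bound is sharp for very narrow networks, or for positive activations such as the logistic function.

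## A Proofs

### A.1 Complementary details to Section 2

**Proof of Proposition 1.** For each sample, backpropagation gives

$$\delta_1=2(y-f),\qquad \delta_{k+1}=\operatorname{diag}(\sigma'(v_{k+1}))\,W_k^\top\delta_k,\qquad\text{and then}\qquad G^{(k)}=-\overline{\delta_k\hat z_{k+1}^\top}. \tag{7}$$

The polynomial bounds follow from (7), because $\sigma$ and $\sigma'$ are bounded and Lipschitz. All the $\hat z_k$ are bounded and $|\delta_1|\le C(1+|\theta^{(1)}|)$. Hence $|G^{(k)}|\le C_0\Pi_k$ for $k\ge2$, which gives (3) for these $k$.

For $k=1$,
$$F^{(1)}=\theta^{(1)}\big((1-\kappa)I-2\gamma\,\overline{\hat z_2\hat z_2^\top}\big)+2\gamma\,\overline{y\hat z_2^\top}.$$
Since $\kappa\le1/2$ and $2\gamma|\hat z_2|^2\le1/2$, the symmetric matrix in brackets has spectrum in $[0,1-\kappa]$. Finally, $-\langle\theta^{(1)},G^{(1)}\rangle=2\overline{(y-f)f}\le2\overline{|yf|}\le C_0|\theta^{(1)}|$. ∎

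The definitions of $q$ and $Q$ are made so that, for every affine function $T$,

$$T(l)+\int_l^PT(\lfloor w\rfloor-s)\,\mathrm dw=q(P,l)\,T\big(Q(P,l)\big). \tag{8}$$

**Proof of Proposition 2(i).** We show by induction on $\lceil P\rceil$ that $\Phi$ has a supporting line of slope at least $1$ at every $P$. By this we mean an affine $T\le\Phi$ with $T(P)=\Phi(P)$.

If $\Phi(P)=P$, take the identity. Otherwise $\Phi(P)=q\Phi(Q)$ for some $l$, and there is a supporting line $T$ at $Q$, of slope $m\ge1$. Define the convex function
$$E(P')=T(2)+\int_2^{P'}\max\{m,T(\lfloor w\rfloor-s)\}\,\mathrm dw .$$
Let $l_0$ be the first integer with $T(l_0-s)>m$. Then $l_0\ge2$, because $T(1-s)\le1$. We have $E=T\le\Phi$ on $(-\infty,l_0]$. For $P'>l_0$, (8) and (4) give
$$E(P')=q(P',l_0)\,T(Q(P',l_0))\le\Phi(P').$$
Also $E(P)\ge qT(Q)=\Phi(P)$ by (8). A supporting line of $E$ at $P$ therefore has the required properties. In particular, $\Phi$ is increasing.

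Inequality (5) is clear for $L\le1$. For $L\ge2$, let $T$ support $\Phi$ at $L$ with slope $m$. Then $\Phi(L+\varepsilon)\ge\Phi(L)+\varepsilon m$. By (4) and (8) with $l=L$, also $\Phi(L+\varepsilon)\ge\Phi(L)+\varepsilon(\Phi(L)-sm)$. Averaging these bounds with weights $s/(s+1)$ and $1/(s+1)$ gives (5). ∎

Part (ii) is proved together with Lemma 4.

### A.2 Complementary details to Section 4: stability

**Proof of Lemma 1.** Write $Y_j=|\theta^{(j)}|^{p_j}$. For $k\ge2$,
$$\Pi_k^{p_k}\le C(1+Y_1)^{2^{1-k}}\prod_{j<k}Y_j^{2^{j-k}},$$
and the exponents on the right sum to $1$. Hence $(C_0\Pi_k/\eta)^{p_k}\le C_1(1+\sum_{j<k}Y_j)$ for all $k$. Choose $\epsilon\in(0,1)$ with $C_1\epsilon/(1-\epsilon)\le1/2$. Then

$$\sum_k\epsilon^k(C_0\Pi_k/\eta)^{p_k}\le V/2. \tag{9}$$

If $|\theta|\ge1$, then $\gamma\le\kappa/\eta$. By (3), convexity of the powers, and (9),
$$V(F(\theta,x))\le(1-\kappa/2)V(\theta)+\kappa .$$
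If also $V(\theta)\ge4$, the right side is at most $(1-\eta\lambda/8)V(\theta)$. The remaining $\theta$ form a bounded set, on which $|F-\theta|\le C\lambda$. So $V(F)\le(1-c\lambda)V+C\lambda$ everywhere. Since $V$ is convex, the same holds with $F$ replaced by its mean.

The $p_k$ are even and $\lambda\le1$. Expanding the power and using Young's inequality, we get
$$\mathbb E\big|w+\sqrt{2\lambda/\beta}\,\xi\big|^{p_k}\le|w|^{p_k}+C\lambda(1+|w|^{p_k-2})\le(1+c\lambda/2)|w|^{p_k}+C'\lambda .$$
This proves the first claim.

For $|\theta|\ge1$, the second inequality in (3), convexity and (9) give
$$\begin{aligned}-\langle h,\nabla V\rangle&\le\eta\sum_k\epsilon^kp_k|\theta^{(k)}|^{p_k-1}\big(C_0\Pi_k/\eta-|\theta^{(k)}|\big)\\&\le\eta\sum_k\epsilon^k\big((C_0\Pi_k/\eta)^{p_k}-Y_k\big)\le\eta(1-V/2).\end{aligned}$$
Since $\Delta V=o(V)$ at infinity, the second claim follows. ∎

**Proof of Lemma 2.** Let $U,U'$ be independent copies of $(G(\theta,X_0)-\mathbb EG(\theta,X_0))/(1+\sqrt\lambda|\theta|^s)$. They are centred and bounded by a polynomial in $|\theta|$. Jensen's inequality, a Gaussian integral and Hoeffding's lemma give

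$$\mathrm{KL}\big(\mathsf P(\theta,\cdot)\,\|\,\bar{\mathsf P}(\theta,\cdot)\big)\le\log\int\Big(\frac{\mathrm d\mathsf P}{\mathrm d\bar{\mathsf P}}\Big)^2\mathrm d\bar{\mathsf P}=\log\mathbb E\,e^{\beta\lambda\langle U,U'\rangle/2}\le C\lambda^2(1+|\theta|)^C .$$

For $j\le\lceil1/\lambda\rceil$, the chain rule and the moment bounds then give
$$\mathrm{KL}\big(\mathsf P^j(\theta,\cdot)\,\|\,\bar{\mathsf P}^j(\theta,\cdot)\big)\le C\lambda(1+|\theta|)^C.$$

Next put $h_\lambda=h/(1+\sqrt\lambda|\theta|^s)$, and let $\bar\theta_t$ be the continuous Euler interpolation of the $\bar{\mathsf P}$-chain. Girsanov's theorem, with localization and lower semicontinuity of relative entropy, gives

$$\mathrm{KL}\big(\bar{\mathsf P}^j(\theta,\cdot)\,\|\,\mathsf Q_{j\lambda}(\theta,\cdot)\big)\le\frac\beta4\int_0^{j\lambda}\mathbb E\big|h_\lambda(\bar\theta_{\lambda\lfloor t/\lambda\rfloor})-h(\bar\theta_t)\big|^2\mathrm dt\le C\lambda(1+|\theta|)^C .$$

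The last step uses three facts: $|h-h_\lambda|\le\sqrt\lambda|\theta|^s|h|$; the local Lipschitz constant of $h$ grows polynomially; and the increments of $\bar\theta$ within one step have $L^4$ norm at most $C\sqrt\lambda(1+|\theta|)^C$.

Finally, the Cauchy–Schwarz inequality and the bound $\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2\le\mathrm{KL}(\mu\|\nu)$ give
$$\|\mu-\nu\|_V^2\le2\big(\mu(V^2)+\nu(V^2)\big)\mathrm{KL}(\mu\|\nu).$$
Apply this to both comparisons and use the triangle inequality. ∎

### A.3 Complementary details to Section 4: reachable profiles

When one profile is under discussion, we write $S,M,K_j$ for its data and $S^+$ for $S_{\alpha^+}$.

**Proof of Lemma 3.** We use induction on $\lceil P\rceil$. If $\Phi(P)=P$, the schedule with $m=1$ works. Otherwise $\Phi(P)=q\Phi(Q)$ for some $l$, where $Q\le L:=\lceil P\rceil-1$ and $L\ge2$.

Take the schedule for $Q$, or the one with $m=1$ if $Q\le1$, and let $\alpha$ be its last profile. Then $L_m<L$. The function $S$ has slope $M$ on $[Q,\infty)$ and slope at most $M$ elsewhere. Therefore
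$$S(w)\ge T(w):=\Phi(Q)+(w-Q)M\quad\text{for all }w,\qquad\text{and so}\qquad K_j\ge T(j-s).$$

If $K_L\le M$, then $T(j-s)\le M$ for $j\le L$. By (8), $\Phi(P)=qT(Q)\le T(P)\le S(P)$, and the same schedule works.

If $K_L>M$, append $L_{m+1}=L$. The new profile agrees with $\alpha^+$ up to index $L$, so (8) gives
$$S_{\alpha^{m+1}}(P)\ge S(l)+\int_l^PK_{\lfloor w\rfloor}\,\mathrm dw\ge qT(Q)=\Phi(P). \qquad∎$$

**Proof of Lemma 4 and Proposition 2(ii).** The slopes of $S$ are at most $M$, so

$$K_j\le S(j-s). \tag{10}$$

Once $S\le\Phi$ is known for all reachable profiles, (10) gives $\alpha_k\le a_k$ by induction on the number of successors taken. It remains to prove $S\le\Phi$.

***The case $s\le1$.*** Define $\bar\alpha_j=1$ for $j\le1$ and $\bar\alpha_j=\bar S(j-s)$ for $j\ge2$, where $\bar S=S_{\bar\alpha}$. By (10) and induction, every reachable profile is at most $\bar\alpha$.

For an integer $L\ge2$, the function $\bar S$ is affine on $[L-1,L]$. So for $0<\varepsilon\le1$,
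$$\bar S(L+\varepsilon)=\bar S(L)+\varepsilon\bar S(L-s)=q(L+\varepsilon,L)\,\bar S\big(Q(L+\varepsilon,L)\big).$$
By (4) and induction, $\bar S\le\Phi$. This proves the lemma in this case.

Lemma 3 gives the reverse inequality $\Phi\le\bar S$, so $a_k=\bar\alpha_k$. For $k\ge2$ we have $\bar\alpha_k=\bar S(k)-s\bar\alpha_{k-1}$. Subtracting two consecutive identities of this form proves Proposition 2(ii).

***The case $s>1$.*** It suffices to prove the following statement for every integer $L\ge2$:

> For every profile with $S\le\Phi$, one has $S^+\le\Phi$ on $(-\infty,L]$.

It is true for $L=2$. Assume it for $L$, and let $P=L+\varepsilon$ with $0<\varepsilon\le1$. Replacing $\alpha$ by $\min\{\alpha,\alpha_L\}$ preserves $S\le\Phi$ and does not decrease $\alpha_j^+$ for $j\le L$. We may therefore assume that $M=\alpha_L$.

*Case 1: $K_L\le M$.* Here $\alpha_L^+=\alpha_L=M$. If $M\le\Phi(L)/(s+1)$, then (5) gives
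$$S^+(P)\le\Phi(L)+\varepsilon M\le\Phi(P).$$
Otherwise, (5) and the inequality $(s+1)^3\le s(s+2)^2$ give
$$\Phi(L-2)\le\Big(\frac{s+1}{s+2}\Big)^2\Phi(L)\le\frac{s}{s+1}\Phi(L)<sM .$$
For $j<L$ it follows that $K_j-\alpha_j\le S(j-1)-sM<0$. Hence $S^+(P)=S(P)\le\Phi(P)$.

*Case 2: $K_L>M$.* Let $l_*\in[2,L]$ be the first index with $K_{l_*}>M$. Then $\alpha_j^+\le M$ for $j<l_*$, and $\alpha_j^+=K_j>M$ for $j\ge l_*$. Thus, for $l_*\le l\le L$,

$$S^+(P)=S^+(l)+\int_l^P\big(S(\lfloor w\rfloor)-sM\big)\,\mathrm dw. \tag{11}$$

Once $l$ is chosen, we write $q=q(P,l)$, $Q=Q(P,l)$ and $T(w)=\Phi(Q)+(w-Q)M$. Since $Q\le L$, the induction hypothesis gives $S(Q)\le\Phi(Q)$ and $S^+(Q)\le\Phi(Q)$.

Suppose first that $Q(P,l_*)\le l_*$, and choose $l=l_*$. The bounds on the slopes give $S^+(l)\le T(l)$ and $S(j)\le T(j)$ for $j\ge l$. By (11) and (8), $S^+(P)\le q\Phi(Q)\le\Phi(P)$.

Suppose instead that $Q(P,l_*)>l_*$. Since $Q(P,L)\le L$, we can choose $l\in[l_*,L-1]$ with $Q(P,l)>l$ and $Q(P,l+1)\le l+1$. Then $q>2$ and
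$$qQ=(q-1)\,Q(P,l+1)+l-1-s\le q(l+1)-2 .$$
So $\varrho=Q-l$ satisfies $0<\varrho\le1-2/q$. This implies $(q-1)(1-\varrho)\ge1$, that is, $\varrho\le(q-2)(1-\varrho)$.

On $[l,l+1]$, the function $S^+$ has slope greater than $M$, and $S$ has slope $\alpha_l\le M$. Therefore
$$S^+(l)\le T(l),\qquad S(l)\le T(l)+\varrho(M-\alpha_l),$$
$$S(j)\le T(j)-(1-\varrho)(M-\alpha_l)\quad\text{for }j\ge l+1 .$$
Insert these bounds in (11), and use (8) and $P-l-1=q-2$. This gives
$$S^+(P)\le q\Phi(Q)+(M-\alpha_l)\big(\varrho-(q-2)(1-\varrho)\big)\le\Phi(P). \qquad∎$$

**Proof of Proposition 3.** Let $\theta,\theta'$ be consecutive iterates. If $|\theta|<1$, then $|\theta'|\le CR$. If $|\theta|\ge1$, then (3) and $\kappa\ge\eta\lambda/2$ give
$$|\theta'^{(k)}|\le(1-\kappa)|\theta^{(k)}|+\kappa\Big(\frac{C_0\Pi_k}{\eta|\theta|^s}+\frac{2R}{\eta\lambda}\Big).$$
A convex combination is at most its larger term. So in both cases, for some $C_2\ge1$,

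$$|\theta'^{(k)}|\le\max\big\{|\theta^{(k)}|,\ C_2R,\ C_2\Pi_k\,(1\vee|\theta|)^{-s}\big\}. \tag{12}$$

In particular, $|\theta_i^{(1)}|\le C_2R$ for all $i\le n$. Put $\Lambda=2C_2^2R$, so that $C_2(1+|\theta^{(1)}|)\le\Lambda$. Associate with $\theta$ the profile defined by
$$\Lambda^{\alpha_j}=\max\big(\{\Lambda\}\cup\{|\theta^{(i)}|:1\le i\le\min(j,N)\}\big).$$
For $k\ge2$, the last entry in (12) is at most $\Lambda(1\vee|\theta|)^{-s}\prod_{j=1}^{k-1}|\theta^{(j)}|$. We bound this quantity in two cases.

- If $|\theta|\ge\Lambda$, then $|\theta|\ge\Lambda^M$, and the quantity is at most $\Lambda^{K_k}$.
- If $|\theta|<\Lambda$, then $\alpha\equiv1$ and $K_k=k-s$. The quantity is at most $\Lambda(1\vee|\theta|)^{k-1-s}\le\max\{\Lambda,\Lambda^{K_k}\}$.

Thus $|\theta'^{(k)}|\le\Lambda^{\alpha_k^+}$ for all $k$. Since $\alpha^+$ is nondecreasing, the profile of $\theta'$ is a successor of that of $\theta$. The profile of $\theta_0$ is identically $1$, and Lemma 4 gives the claim with $A=2C_2^2$. ∎

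### A.4 Complementary details to Section 4: the lower bound

**Proof of Lemma 5.** Put $m=N-1$. Fix a nondegenerate compact interval $I$ on which $\sigma\sigma'$ does not vanish. If $m=1$, a single coordinate $v_*\in I$ suffices, so assume $m\ge2$. The set $\{n_1\sigma(v)^2:n_1\in\mathbb N,\ v\in I\}$ contains a half-line $[A_0,\infty)$ with $A_0>0$.

Let $\sigma_+=\sup\sigma>0$ and $\sigma_-=\inf\sigma<0$. Choose signs $\chi_1,\dots,\chi_m$ one after another so that $\sigma_{\chi_t}\sum_{\tau<t}\sigma_{\chi_\tau}\le0$. The inequality is strict for $t=2$, so $\sum_{\tau<t}\sigma_{\chi_\tau}\sigma_{\chi_t}<0$.

Form the matrix whose columns are the $m!$ permutations of $(\sigma_{\chi_1},\dots,\sigma_{\chi_m})$. By symmetry, any two of its rows have the same inner product, and this is negative. Repeat all the columns until that inner product is less than $-A_0-1$.

Now replace the entries $\sigma_\pm$ by nearby values $\sigma(v_\pm)$. The common inner product becomes some $-\nu<-A_0-1$. Since $\sigma'$ is Lipschitz, $\sigma'(v_\pm)\to0$ as $\sigma(v_\pm)\to\sigma_\pm$. Choose $n_1$ and $v_*\in I$ with $n_1\sigma(v_*)^2=\nu-1$. Let $v^t$ consist of $n_1$ copies of $v_*$, followed by the values $v_\pm$ prescribed by row $t$. Then (a) holds.

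In (b), an inner product involving $z^0$ equals $\sigma(v_*)^2\sigma'(v_*)^2>0$. In any other inner product, the first $n_1$ coordinates contribute at least $A_0\min_I(\sigma')^2$. The number of remaining coordinates is fixed, and their contribution tends to zero with $\sigma'(v_\pm)$. So (b) holds for a suitable choice of $v_\pm$.

For $\tanh$, take a Sylvester–Hadamard matrix of order $H$ with $m\le H<2m$, and delete its constant column. Its rows $\chi^t\in\{\pm1\}^{H-1}$ then have pairwise inner products $-1$. Choose $v^t$ so that
$$z^t=\Big(\tfrac1{\sqrt2},\ \tfrac{\sqrt3}2\chi^t,\ \tfrac{\sqrt3}2\chi^t\Big)\in\mathbb R^{2H-1}.$$
Then $\langle z^t,z^\tau\rangle=\frac12-\frac32=-1$ for $t\ne\tau$. Since $\sigma'=1-\sigma^2$, every inner product in (b) is at least $\frac18-\frac3{32}>0$. ∎

**Proof of Proposition 4.** If $a_k=1$, a single Gaussian increment of size $O(R)$ suffices. So let $a_k>1$, which means $k-s>1$.

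Take the schedule of Lemma 3 for $P=k-s$. It has $m\le L_m\le N-1$. Put $L_{m+1}=k$, $L_{m+2}=k+1$ and $M_{m+1}=K_k(\alpha^m)$. Because $L_m<k-s$,
$$M_{m+1}=S_{\alpha^m}(k-s)\ge a_k .$$

We condition on the data and write $x_t=X_{t+1}$. We shall construct points $\vartheta_1,\dots,\vartheta_{m+1}$, with norms between $cR$ and a fixed power of $R$, such that

$$|\vartheta_1|\le CR,\qquad |\vartheta_{t+1}-F(\vartheta_t,x_t)|\le CR\quad(t\le m),\qquad |\vartheta_{m+1}^{(k)}|\ge cR^{a_k}. \tag{13}$$

All constants are uniform in the data and in large $R$.

***Step 1: definition of the path.*** In each hidden layer, pad the vectors $v^t$ of Lemma 5 with a zero of $\sigma$. This pads $z^t$ and $J^tz^\tau$ with zeros, and we use the same symbols in all layers. For $1\le t\le m$, define $\vartheta_t$ by

$$\begin{aligned}
W_1&=R\,(z^0)^\top, & b_1&=-R-W_1z^t, &&\\
W_j&=\sum_{\tau=0}^{t-1}g_j^\tau(t)\,(z^\tau)^\top, & b_j&=v^t-W_jz^t &&(2\le j<k),\\
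W_j&=0, & b_j&=v^t &&(k\le j\le N).
\end{aligned}$$

Whatever the vectors $g_j^\tau(t)$ are, every sample has pre-activation $v^t$ in every hidden layer, and output $f=-R$.

Let $\gamma_t$, $\kappa_t$ and $\delta_j(t)$ be the values of $\gamma$, $\kappa$ and the batch average of $\delta_j$ at $(\vartheta_t,x_t)$. The term $\tau=0$ will be supplied by the noise. We set

$$g_j^0(t)=J^1z^0\times\begin{cases}R,&j<L_{t+1},\\ 1,&L_{t+1}\le j<L_{t+2}-1,\\ 0,&j\ge L_{t+2}-1.\end{cases}$$

The other terms record the earlier gradient steps:
$$g_j^\tau(t+1)=(1-\kappa_t)\,g_j^\tau(t)\quad(1\le\tau<t),\qquad g_j^t(t+1)=\gamma_t\,\delta_j(t).$$
Finally, put $\vartheta_{m+1}=F(\vartheta_m,x_m)$.

***Step 2: sizes along the path.*** Let $\mathcal C$ be the convex cone generated by the vectors $J^tz^\tau$. By Lemma 5(b), any $g,g'\in\mathcal C$ satisfy $\langle g,g'\rangle\asymp|g||g'|$ and $|g+g'|\asymp|g|+|g'|$.

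Put $\omega_j(t)=\sum_{\tau\ge0}|g_j^\tau(t)|$. We claim that for $t\le m$ and $2\le j<k$:

1. all the vectors $g_j^\tau(t)$ lie in $\mathcal C$;
2. $\omega_j(t)\asymp R^{\alpha_j^t}$ if $j<L_{t+1}$;
3. $g_j^\tau(t)=0$ if $\tau\ge1$ and $j\ge L_{t+1}$.

These statements hold for $t=1$. Assume them at time $t$. For $\zeta\in\mathcal C$ and $2\le j<k$,

$$J^tW_j^\top\zeta=\sum_\tau\langle g_j^\tau(t),\zeta\rangle\,J^tz^\tau\in\mathcal C,\qquad |J^tW_j^\top\zeta|\asymp\omega_j(t)\,|\zeta| . \tag{14}$$

In particular, $|W_j|\asymp\omega_j(t)$. Layer $L_t$ has norm of order $R^{M_t}$, and no layer is of larger order. Hence $|\vartheta_t|\asymp R^{M_t}$ and $\gamma_t\asymp R^{-sM_t}$.

Next, $\delta_1(t)=2(\bar y+R)\asymp R$. So $\delta_2(t)=R\,\delta_1(t)J^tz^0$ lies in $\mathcal C$ and has norm of order $R^2$. Propagating downwards by (7) and (14), we find $\delta_j(t)\in\mathcal C$ and
$$|\delta_j(t)|\asymp R^{S_{\alpha^t}(\min\{j,L_{t+1}\})}\qquad(2\le j<L_{t+2}).$$
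Consequently,

$$\gamma_t|\delta_j(t)|\asymp R^{\min\{K_j(\alpha^t),\,M_{t+1}\}}\qquad(2\le j<L_{t+2}). \tag{15}$$

Layer $L_{t+2}-1$ has a zero weight matrix. Hence $\delta_j=0$ for every sample when $j\ge L_{t+2}$.

If $t<m$, this proves claims 1 and 3 at time $t+1$. For claim 2, recall that $1/2\le1-\kappa_t\le1$ and use (15):

- for $j<L_{t+1}$, we get $\omega_j(t+1)\asymp R^{\alpha_j^t}+R^{K_j(\alpha^t)}$;
- for $L_{t+1}\le j<L_{t+2}$, we get $\omega_j(t+1)\asymp R+R^{M_{t+1}}$.

In both cases the order is $R^{\alpha_j^{t+1}}$, which completes the induction.

***Step 3: verification of (13).*** The first bound is clear. For $2\le j<k$, Lemma 5(a) gives
$$b_j=v^t-\langle z^0,z^t\rangle g_j^0(t)+\sum_{\tau=1}^{t-1}g_j^\tau(t),\qquad\text{so}\qquad \vartheta_t^{(j)}=\sum_{\tau=1}^{t-1}g_j^\tau(t)\,(\hat z^\tau)^\top+O(R).$$
On the other hand, (7) gives
$$F^{(j)}(\vartheta_t,x_t)=(1-\kappa_t)\vartheta_t^{(j)}+\gamma_t\delta_j(t)(\hat z^t)^\top .$$
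For $t<m$, the recursion for $g_j^\tau$ shows that this equals $\vartheta_{t+1}^{(j)}+O(R)$.

Still for $t<m$, both $F^{(1)}(\vartheta_t,x_t)$ and $\vartheta_{t+1}^{(1)}$ are $O(R)$. In the layers $j\ge k\ge L_{t+2}$ the gradient vanishes, so both points are $O(1)$ there. For $t=m$, the second bound in (13) holds by definition.

The bias of layer $k$ in $\vartheta_{m+1}$ is $(1-\kappa_m)v^m+\gamma_m\delta_k(m)$. By (15), its norm is of order $R^{M_{m+1}}\ge R^{a_k}$. This proves (13).

***Step 4: the probability of following the path.*** By Proposition 1, there is a fixed $A_1$ such that, for large $R$, the map $F(\cdot,x_t)$ is $R^{A_1}$-Lipschitz on the unit ball around $\vartheta_t$. Here we use that this ball stays away from the origin, where $|\theta|^s$ may fail to be Lipschitz.

Let $\mathcal B_t$ be the ball of radius $R^{-A_1}$ around $\vartheta_t$, and let $\mathcal B_0$ be the unit ball around the origin. For $0\le t\le m$, $\theta\in\mathcal B_t$ and $\theta'\in\mathcal B_{t+1}$, (13) gives $|\theta'-F(\theta,X_{t+1})|\le CR$.

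The noise is independent of the data. Conditionally on the data, each transition from $\mathcal B_t$ into $\mathcal B_{t+1}$ therefore has probability at least $cR^{-A_1d}e^{-CR^2}$. Hence $\theta_{m+1}\in\mathcal B_{m+1}$ with probability at least $e^{-C'R^2}$. Averaging over the data proves the proposition with $n_k=m+1$. ∎
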